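\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\J}{\mathcal J}
\newcommand{\Q}{\mathcal Q}
\newcommand{\diag}{\operatorname{diag}}

\title{Directional Curvature and Bounds on Pass-Through\\ in Multiproduct Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium pass-through depends on mixed second derivatives of demand that are rarely measured. Under discrete choice and constant marginal costs, this paper uses one shape restriction to bound their effect by diversion ratios and margins. If demand is log-concave in the price vector, a symmetric Bertrand industry with diversion ratio $D$ passes through a common cost increase at a rate of at most $1/[1-(3-2\sqrt2)D(1+D)]<1.523$, whatever the number of firms and products. The bound is attained for every $D\in(0,1)$, so log-concavity permits overshifting but caps it. As inside shares vanish in such industries, the sharp limits are $1/2$ and $6/5$. A version of the ceiling covers gamma-distributed price coefficients. For asymmetric single-product firms with log-concave demand, equilibrium feedback converges whenever margin-weighted diversion ratios and the ratios of product shares to the outside share are below $\sqrt3$. For arbitrary ownership, I give incidence inequalities and a test on first derivatives that, when passed, confines every local price response to a known ellipsoid.
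\end{abstract}

\section{Introduction}

How much of a tax or a cost increase reaches consumers? For a single-product monopolist with constant marginal cost, one shape restriction gives a robust answer: if demand is log-concave, price rises by no more than cost. The question is harder when sellers of differentiated products compete. Each firm's price sensitivity moves with its rivals' prices, and the resulting adjustments feed back on one another. These effects depend on mixed second derivatives of demand, which applied work usually inherits from a functional form.

Koh (2026) makes this dependence explicit for multiproduct Bertrand competition and leaves three related difficulties. Individual profit curvature does not determine the equilibrium response. Convergence of the series that represents feedback is a separate hypothesis, which he verifies for logit. And small market shares lead to different limits in different demand models. He closes by asking which predictions survive when the mixed derivatives are poorly known.

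This paper gives an answer for discrete-choice demand with constant marginal costs. The shape restriction is that no alternative's demand has Bulow--Pfleiderer curvature above a number $\kappa$ in any price direction. The case $\kappa=1$ is log-concavity. It covers every log-concave distribution of valuations, including probit, and mixed nested logit with normal random coefficients and a common price coefficient. An independent gamma price coefficient with shape $r$ gives $\kappa=1+1/r$.

The main result is an oligopoly counterpart of the monopoly formula $1/(2-\kappa)$. Consider a symmetric industry with any number of firms and products, and let $D$ be the fraction of a firm's lost sales that goes to its rivals. For $\kappa<2$, pass-through $\rho$ of a common cost change satisfies
\begin{equation}\label{eq:intro}
\rho\le\frac{1}{2-D-\kappa\,[1-(\sqrt2-1)D]^2}.
\end{equation}
Equality is attained for every $D\in(0,1)$ and $\kappa\in[1,2)$. A duopoly with a log-concave valuation density can therefore overshift a tax, but no symmetric log-concave industry passes through more than $(5+4\sqrt2)/7\approx1.522$ times the tax. There is also a floor. It tends to the linear-demand rate $1/(2-D)$ as firms become small relative to the outside option. With small firms, log-concave demand and $D=1/2$, for instance, pass-through lies between about $0.67$ and $1.15$. When total inside demand vanishes, all limits of symmetric log-concave markets lie in $[1/2,6/5]$, and both endpoints occur.

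The ceiling comes from Slutsky symmetry. The effect of a rival's price on a firm's demand slope equals the curvature of the rival's demand in the firm's price. Summed over firms, the unknown mixed derivatives are then bounded by demand curvature along a single path, on which rivals match the fraction $\sqrt2-1$ of a firm's price change. This step holds for any ownership structure and any asymmetry between products.

Two results treat asymmetric single-product firms. I state them here for $\kappa=1$. First, if prices are strategic complements and margin-weighted diversion ratios are below $1.96$, then \eqref{eq:intro}, evaluated at the largest such ratio, bounds the whole pass-through matrix in a weighted norm. The second result needs no complementarity. If those diversion ratios, and each product's share relative to the outside share, are below $\sqrt3$, then the pricing Jacobian is invertible, the feedback series converges, and pass-through has an explicit bound. The number of products plays no role. The argument uses the fact that shares sum to one, so an upper bound on the curvature of every alternative is also a lower bound on each. For multiproduct firms, it gives a sufficient matrix test in shares, slopes and markups.

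The applications extend the symmetric bound to finite taxes and to mergers that preserve symmetry. Under arbitrary ownership and moderate diversion, they also bound the consumer burden of a cost change that lowers no price.

\subsection{Related Literature}

Bulow and Pfleiderer (1983) relate monopoly pass-through to curvature. Anderson, de Palma and Kreider (2001), Weyl and Fabinger (2013), and Adachi and Fabinger (2022) give exact oligopoly formulas. Weyl and Fabinger's symmetric formula shows that pass-through is higher when competition softens as prices rise. The rate of that softening is an input to their formula, and the results here bound it. Koh (2026) supplies the multiproduct framework, the directional curvature index, and the feedback expansion studied below.

Caplin and Nalebuff (1991) use the theorems of Pr\'ekopa (1973) and Borell (1975) to establish existence of equilibrium among single-product firms. Existence needs only the implied restriction on each firm's own-price demand curve. Comparative statics have required more structure. With independent log-concave valuations, Quint (2014) obtains strategic complementarity and uniqueness. With identical marginals as well, the symmetric markup is nonincreasing in price, so pass-through is at most one (Zhou, 2017). For correlated valuations, Rhodes and Zhou (2024) impose that monotonicity as an assumption. I show that it can fail under a log-concave joint density, find the largest possible failure, and show that it is too small to create a second symmetric equilibrium.

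Armstrong and Vickers (2023) characterize the pass-through matrices consistent with multiproduct monopoly and show how permissive profit maximization is. Galeotti et al.\ (2021) study asymmetric incidence with locally linear demand. Jaffe and Weyl (2013) use observed pass-through as information about curvature, whereas the present bounds require no pass-through data. Albrecht and Whitmeyer (2026) obtain pass-through bounds in a model of price dispersion. Miravete, Seim and Thurk (2023) and Goldszmidt et al.\ (2026) document how strongly mixed-logit predictions depend on specification, which motivates bounds that hold across specifications.

Section~\ref{sec:setup} states the assumptions and Section~\ref{sec:incidence} derives the basic inequalities. Sections~\ref{sec:symmetric} and~\ref{sec:asymmetric} treat symmetric and asymmetric markets. Applications follow in Section~\ref{sec:applications}, and Section~\ref{sec:conclusion} discusses what remains open. Longer proofs are in the appendix.

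\section{Setup}\label{sec:setup}

\subsection{Model}

A unit mass of consumers chooses among products $\J=\{1,\dots,J\}$ and an outside option $0$. Shares are $q_j(\mathbf p)$, with $q_0=1-\sum_{j\in\J}q_j$. Write $q_{j,k}=\partial q_j/\partial p_k$ and $q_{j,kl}=\partial^2q_j/\partial p_k\partial p_l$. Sums over products exclude the outside option unless it is shown.

\begin{assumption}[Discrete choice]\label{as:dc}
In a neighborhood of $\mathbf p$, the shares $q_0,\dots,q_J$ are positive and twice continuously differentiable. For distinct $j,k,l\in\J$,
\[
q_{j,k}=q_{k,j}\ge0,\qquad q_{j,kl}\ge0,\qquad q_{0,j}>0.
\]
\end{assumption}

The equality and the weak inequalities hold in every smooth random-utility model without income effects (McFadden, 1981), including models with heterogeneous price coefficients. In particular, $q_{j,kl}\ge0$ because $q_j$ is a joint distribution function in the other prices. The strict inequality says that some marginal buyers of each product would leave the market. Differentiating the equality shows that $q_{j,kl}$ is symmetric in all three inside indices. Thus
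\[
\Q(u,v,w):=\sum_{j,k,l}q_{j,kl}\,u_jv_kw_l=\sum_ju_j\,v^\top\nabla^2q_j\,w
\]
is a symmetric trilinear form.

Firm $f$ sells the products in $\J_f$, and $f(j)$ is the owner of $j$. Marginal costs $c_j$ are constant and markups are $m_j=p_j-c_j$. For $x\in\mathbb R^J$, let $x^f$ agree with $x$ on $\J_f$ and vanish elsewhere, and put $x^{-f}=x-x^f$. The pricing conditions are
\begin{equation}\label{eq:foc}
F_j:=q_j+\sum_{l\in\J_f}m_lq_{l,j}=q_j+\nabla q_j^\top m^f=0,\qquad j\in\J_f.
\end{equation}
The local results hold at any solution of \eqref{eq:foc}, and hence at any interior Bertrand--Nash equilibrium.

Let $\mathbf G=[q_{j,k}]$, and let $\Delta$ retain its within-firm blocks. The matrix $-\Delta$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. It therefore has a nonnegative inverse, and all markups are positive.

\subsection{The Pass-Through Matrix and Value Diversion}

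A price change $x$ is a \emph{response} to a cost change $h$ if it solves the linearized pricing conditions
\begin{equation}\label{eq:linear}
\nabla q_j^\top x+\nabla q_j^\top(x-h)^f+\Q(m^f,e_j,x)=0,\qquad j\in\J_f,
\end{equation}
where $e_j$ is the $j$th unit vector. With $\mathbf F_p=\partial\mathbf F/\partial\mathbf p^\top$, these conditions read $\mathbf Nx=h$, where $\mathbf N=\Delta^{-1}\mathbf F_p$. When $\mathbf N$ is invertible, $\Psi=\mathbf N^{-1}$ is the pass-through matrix. I do not assume invertibility.

For an alternative $j$ that firm $f$ does not own, including $j=0$, let $E_{jf}=\nabla q_j^\top m^f/q_j\ge0$. Product $j$'s \emph{value diversion ratio} is
\[
D_j:=\sum_{f\ne f(j)}E_{jf}=\frac{1}{q_j}\sum_{k\notin\J_{f(j)}}m_kq_{k,j}.
\]
It is the profit rivals gain per dollar consumers lose when $p_j$ rises. For a single-product firm, $D_j=\sum_{k\ne j}D_{j\to k}\,m_k/m_j$, where $D_{j\to k}=-q_{k,j}/q_{j,j}$ is the ordinary diversion ratio.

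\subsection{The Directional Curvature Restriction}

\begin{assumption}[Directional curvature at most $\kappa$]\label{as:curv}
For a given $\kappa\ge0$, at $\mathbf p$,
\[
q_j\,v^\top\nabla^2q_j\,v\le\kappa\,(\nabla q_j^\top v)^2
\qquad\text{for all }v\in\mathbb R^J\text{ and }j=0,1,\dots,J.
\]
\end{assumption}

I call demand \emph{log-concave} when this holds with $\kappa=1$. If every $q_j^{-1/r}$ is convex, it holds with $\kappa=1+1/r$. The next lemma collects primitive conditions from the theory of convex measures.

\begin{lemma}[Demand systems covered]\label{lem:models}
Let $r>0$. Wherever shares are positive and twice continuously differentiable, Assumption~\ref{as:curv} holds in the following cases.
\begin{enumerate}[(i)]
\item Consumers maximize $v_j-p_j$, with $v_0=p_0=0$, and valuations have density $\varphi$. One may take $\kappa=1$ if $\varphi$ is log-concave, and $\kappa=1+1/r$ if $\varphi^{-1/(J+r)}$ is convex.
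\item Demand is a mixture of logit or nested logit models with mean utilities $\bar u+X\beta-\alpha\mathbf p$ and a fixed nesting parameter in $[0,1)$. One may take $\kappa=1$ if $\alpha>0$ is common and $\beta$ has a log-concave density. One may take $\kappa=1+1/r$ if $(\alpha,\beta)$ has density $\alpha^{r-1}\varphi(\alpha,\beta)$ on $\alpha>0$, with $\varphi$ log-concave.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:models}.
\end{proof}

The last case includes gamma price coefficients and allows them to be correlated with other tastes.

\begin{remark}[Own-price curvature is not enough]
Let $s_1,s_2$ be deviations from baseline prices in a duopoly. Suppose $q_i$ is locally proportional to $1-s_i+Ds_k+s_i^2/2$, where $k\ne i$ and $0<D<1$. At unit markups, Assumption~\ref{as:dc} and \eqref{eq:foc} hold, and own-price curvature is one. Common-cost pass-through is $1/(1-D)$, which is unbounded as $D\to1$.
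\end{remark}

\section{Characterization of Incidence}\label{sec:incidence}

\subsection{Partial Price Matching}

The second derivatives in \eqref{eq:linear} pair a change in one firm's prices with a change in all prices. Assumption~\ref{as:curv} does not restrict such a pairing directly. After summing over firms, however, the pairing can be compared with curvature along one direction for each firm. Throughout the paper,
\[
a:=\sqrt2-1,\qquad\text{so that}\quad 2a+a^2=1\quad\text{and}\quad a^2=3-2\sqrt2.
\]

\begin{lemma}[Partial matching]\label{lem:match}
Under Assumption~\ref{as:dc}, let $x\ge0$ and $z_f=x^f+ax^{-f}$. Then
\begin{align}
\sum_f\Q(x^f,x^f,x^{-f})&\le\sum_f\Q(x^f,x^{-f},x^{-f}),\label{eq:swap}\\
\sum_f\Q(x^f,x^f,x)&\le\sum_f\Q(x^f,z_f,z_f).\label{eq:match}
\end{align}
Both are equalities when there are at most two firms.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:swap} equals $\sum_{f\ne g}\Q(x^f,x^g,x^g)$ plus terms that involve three distinct firms. By symmetry of $\Q$, the first sum equals the left side. The other terms are nonnegative, because $q_{j,kl}\ge0$ for distinct products. Since $1-2a=a^2$, the gap in \eqref{eq:match} is $a^2$ times the gap in \eqref{eq:swap}.
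\end{proof}

\subsection{Incidence Weights}

The next result links the cost burden $\mathbf q^\top h$ to the loss $q_kx_k$ borne by each product's buyers. Define
\[
L_\kappa(D):=2-D-\kappa(1-aD)^2,
\qquad\text{so that}\quad L_1(D)=1-(3-2\sqrt2)D(1+D).
\]

\begin{proposition}[Incidence under arbitrary ownership]\label{prop:weights}
Under Assumption~\ref{as:dc}, every response $x$ to a cost change $h$ satisfies
\begin{equation}\label{eq:weights}
\mathbf q^\top h=\sum_k\gamma_kq_kx_k,
\qquad
\gamma_k:=2-D_k-\frac1{q_k}\sum_f(m^f)^\top\nabla^2q_k\,m^f.
\end{equation}
If Assumption~\ref{as:curv} also holds, then:
\begin{enumerate}[(i)]
\item $\gamma_k\ge2-\kappa-D_k-\kappa\sum_{f\ne f(k)}E_{kf}^2$ for every $k$;
\item $\sum_km_kq_k\gamma_k\ge\sum_km_kq_kL_\kappa(D_k)$;
\item $\sum_kq_k\gamma_k\le\sum_kq_k(2-D_k)+\kappa q_0\sum_fE_{0f}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weights}.
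\end{proof}

For a single-product monopolist, $\gamma_k$ is inverse pass-through. Part (ii) is stronger than the average of the bounds in part (i). In a log-concave duopoly with both diversion ratios near one, part (i) allows a weight near $-1$, while part (ii) keeps the profit-weighted average near or above $4\sqrt2-5\approx0.66$. The firms cannot all face their most extreme curvature at once, because they share the same mixed derivatives.

\section{Sharp Bounds in Symmetric Markets}\label{sec:symmetric}

Call a market \emph{symmetric} if some group of permutations acts transitively on the products and preserves demand, costs, and the partition into firms. This allows multiproduct firms, localized competition, and portfolios that cut across nests. At a uniform price, $D_k$ and $\gamma_k$ take common values $D\in[0,1)$ and $\gamma$, and all firms have the same share $S$. Here $D$ is the fraction of a firm's lost sales that goes to rivals when it raises all its prices equally.

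By symmetry, $\mathbf N\mathbf1$ is a multiple of $\mathbf1$, and \eqref{eq:weights} identifies the multiple as $\gamma$. When $\gamma\ne0$, common-cost pass-through is therefore $\rho=1/\gamma$.

\subsection{The Range of Common-Cost Pass-Through}

\begin{proposition}[Ceiling and floor]\label{prop:symmetric}
In a symmetric market, let Assumptions~\ref{as:dc} and~\ref{as:curv} hold at a uniform price that solves \eqref{eq:foc}.
\begin{enumerate}[(i)]
\item Inverse pass-through satisfies
\begin{equation}\label{eq:range}
L_\kappa(D)\le\gamma\le2-D+\kappa(1-D)^2\frac{S}{q_0}.
\end{equation}
In particular, $\kappa=1$ implies $0<\rho<(5+4\sqrt2)/7$.
\item Let $\kappa=1$, $\zeta=D(1+D)$, and $u^*=\min\{(1-D)^2/q_0,\ (3\sqrt2-4)\zeta\}$. Then
\begin{equation}\label{eq:outside}
1-\frac1\rho\le\Phi(u^*,\zeta)\le\frac1{6q_0},
\qquad
\Phi(u,\zeta):=\frac{\sqrt{u^2+8\zeta u}-3u}{4}.
\end{equation}
\end{enumerate}
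\end{proposition}
\begin{proof}
See Appendix~\ref{app:symmetric}.
\end{proof}

The left inequality in \eqref{eq:range} uses curvature only along the partial-matching direction $m^f+am^{-f}$. It thus holds for any symmetric demand satisfying Assumption~\ref{as:dc} if $\kappa$ is read as the curvature of one of firm $f$'s products in that direction. With that reading, it is an identity in duopoly. Part (ii) lowers the ceiling when diversion and the outside share are both large. Table~\ref{tab:bounds} reports some values.

\begin{table}[ht]
\centering
\caption{Bounds on Common-Cost Pass-Through in Symmetric Markets}\label{tab:bounds}
\begin{tabular}{lcccccc}
\toprule
Diversion to rivals, $D$ & $0$ & $1/4$ & $1/2$ & $2/3$ & $3/4$ & $\to1$\\
\midrule
Floor as $S/q_0\to0$ & 0.50 & 0.57 & 0.67 & 0.75 & 0.80 & 1.00\\
Ceiling, $\kappa=1$, as $q_0\to1$ & 1.00 & 1.06 & 1.15 & 1.20 & 1.19 & 1.00\\
Ceiling, $\kappa=1$ & 1.00 & 1.06 & 1.15 & 1.24 & 1.29 & 1.52\\
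Ceiling, $\kappa=5/4$ & 1.33 & 1.34 & 1.40 & 1.47 & 1.52 & 1.75\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extremal Markets and Small-Share Limits}

The examples below are complete discrete-choice models. In each one, every firm's price is a global best response.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item For every $n\ge2$, $\kappa\in[1,2]$ and $D\in(0,1)$, there is a symmetric Nash equilibrium of $n$ single-product firms that satisfies Assumptions~\ref{as:dc} and~\ref{as:curv}, has diversion $D$, and has $\gamma=L_\kappa(D)$. For $n=2$, valuations have a density as in Lemma~\ref{lem:models}(i), which is log-concave when $\kappa=1$.
\item Let $D,q_0\in(0,1)$ satisfy $(1-D)^2/q_0\le(3\sqrt2-4)D(1+D)$. There is a sequence of symmetric duopoly equilibria with log-concave valuation densities along which diversion tends to $D$, the outside share tends to $q_0$, and $1-1/\rho$ tends to $\Phi(u^*,\zeta)$.
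\item For every $n\ge2$ and $q_0\in(0,1)$, there is a symmetric equilibrium of $n$ single-product firms, with independent log-concave valuations and outside share $q_0$, at which the right inequality in \eqref{eq:range} is an equality for $\kappa=1$. Its diversion ratio is at most $1-q_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For $\kappa=1$, the duopoly in part (i) has density proportional to $e^{-v_1-v_2}$ on a wedge that opens at $45$ degrees around the diagonal. Consumers who value the category more also have stronger brand preferences. As prices rise, the remaining buyers are less willing to switch, so diversion falls and markups rise. Proposition~\ref{prop:symmetric} shows that log-concavity allows no stronger version of this effect.

\begin{corollary}[Small-share limits]\label{cor:small}
Along any sequence of symmetric equilibria that satisfy Assumptions~\ref{as:dc} and~\ref{as:curv} with $\kappa=1$ and have $q_0\to1$, every limit point of $\rho$ lies in $[1/2,6/5]$. Both endpoints are limits of duopolies with log-concave valuation densities.
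\end{corollary}
\begin{proof}
The interval follows from \eqref{eq:range} and \eqref{eq:outside}. For the lower endpoint, let $q_0\to1$ in Proposition~\ref{prop:sharp}(iii). For the upper endpoint, take $D=2/3$ and $q_0\to1$ in Proposition~\ref{prop:sharp}(ii), and note that $\Phi(1/9,10/9)=1/6$.
\end{proof}

The taste distribution and the number of products may change along these sequences. The corollary therefore gives the extremes over the whole class, whereas the limits in Koh (2026) concern particular specifications.

\section{Equilibrium Feedback in Asymmetric Markets}\label{sec:asymmetric}

\subsection{The Ceiling with Single-Product Firms}

Suppose each firm sells one product. Define
\[
\overline D=\max_jD_j,\qquad \nu_j=\frac{q_j}{m_j^2},\qquad
\|x\|_s=\Big(\sum_j\nu_j|x_j|^s\Big)^{1/s}.
\]
Prices are \emph{strategic complements} at $\mathbf p$ if the off-diagonal entries of $\mathbf N$ are nonpositive.

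\begin{proposition}[Asymmetric ceiling]\label{prop:cubic}
Suppose firms are single-product, Assumptions~\ref{as:dc} and~\ref{as:curv} hold with $\kappa\le(1+\sqrt2)/2$, and $L_\kappa(\overline D)>0$.
\begin{enumerate}[(i)]
\item Every response $x\ge0$ to a cost change $h$ satisfies $\|x\|_3\le\|h\|_3/L_\kappa(\overline D)$.
\item If prices are strategic complements, then $\Psi$ exists and is entrywise nonnegative. For all $h$ and $j$,
\[
\|\Psi h\|_3\le\frac{\|h\|_3}{L_\kappa(\overline D)},
\qquad
(\Psi\mathbf1)_j\ge\frac1{\max_k\,(1+D_{k\to0}+\kappa D_{k\to0}^2\,q_k/q_0)}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cubic}.
\end{proof}

For $\kappa=1$, the condition $L_1(\overline D)>0$ holds whenever $\overline D\le1.96$. By Proposition~\ref{prop:sharp}(i), the norm bound cannot be improved when $\kappa\ge1$ and $0<\overline D<1$.

\subsection{Convergence without Strategic Complementarity}

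Assumption~\ref{as:curv} says that the matrices
\[
\mathbf M_l:=\kappa\,\frac{\nabla q_l\nabla q_l^\top}{q_l}-\nabla^2q_l,\qquad l=0,\dots,J,
\]
are positive semidefinite. Since shares sum to one, $\sum_{l=0}^J\mathbf M_l=\kappa\sum_{l=0}^J\nabla q_l\nabla q_l^\top/q_l$. First derivatives thus fix the total amount by which curvature falls short of its maximum.\footnote{For $\kappa=1$ this is the information equality of likelihood theory. With one product, the resulting two-sided curvature bound is the one used by D\"umbgen, Kolesnyk and Wilke (2017).} The next lemma bounds the part of that total available for interaction between firms. Let
\[
d_k:=\sum_{l\in\J_{f(k)}\cup\{0\}}\frac{q_{l,k}^2}{q_l}+\frac1{m_k}\sum_{l\notin\J_{f(k)}}D_l\,q_{l,k}.
\]

\begin{lemma}[Curvature in rivals' prices]\label{lem:budget}
Under Assumptions~\ref{as:dc} and~\ref{as:curv}, for any ownership structure and any $x\in\mathbb R^J$,
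\[
\sum_f\sum_{l\in\J_f}(x^{-f})^\top\mathbf M_l\,x^{-f}\le2\sum_k\big[\kappa d_k-(\mathbf M_k)_{kk}\big]x_k^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

With single-product firms, split $\mathbf N$ into its diagonal and off-diagonal parts. The matrix of local best-response slopes is $T=-(\mathbf N^{\rm diag})^{-1}\mathbf N^{\rm off}$, and the feedback expansion of Koh (2026) is $\Psi=\sum_{k\ge0}T^k(\mathbf N^{\rm diag})^{-1}$. Define
\[
\chi:=\max_k\Big\{D_{k\to0}^2\frac{q_k}{q_0}+\sum_{l\ne k}D_{k\to l}D_l\Big\}.
\]
Ordinary diversion ratios, including diversion to the outside option, sum to one. Hence $\chi\le\max\{\overline D,\ \max_kq_k/q_0\}$.

\begin{proposition}[Regularity and convergence of feedback]\label{prop:feedback}
Suppose firms are single-product, Assumptions~\ref{as:dc} and~\ref{as:curv} hold, and
\[
\delta:=2-\kappa-|\kappa-1|\sqrt\chi-\frac{\kappa(1+\chi)}{1+\sqrt3}>0.
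\]
Then $\Psi$ exists, $\|\Psi h\|_2\le\|h\|_2/\delta$ for all $h$, and $0<\Psi_{jj}\le1/\delta$. The spectral radius of $T$ is below one, so the feedback expansion converges.

For $\kappa=1$, the condition is $\chi<\sqrt3$, and the spectral radius is at most $(1+\chi)/\sqrt{2(2+\chi)}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:feedback}.
\end{proof}

For example, suppose no product outsells the outside option and no value diversion ratio exceeds one. The spectral radius is then at most $\sqrt{2/3}$ for every log-concave demand system consistent with the data.

\subsection{Extension to Multiproduct Firms}

With multiproduct ownership, Lemma~\ref{lem:budget} gives a way to verify a local form of Rosen's (1965) diagonal strict concavity without knowing any second derivative. Let $\mathbf W$ be diagonal with $W_{jj}=1/\max_{l\in\J_{f(j)}}m_l$. Write $\operatorname{sym}A=(A+A^\top)/2$, and define
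\[
\mathcal C:=-\operatorname{sym}\Big(\mathbf W\big[\mathbf G+\Delta+\kappa\,\Delta\diag(m_j/q_j)\,\mathbf G\big]\Big)-\frac\kappa2\diag(d_j).
\]

\begin{proposition}[A bound for arbitrary portfolios]\label{prop:multi}
Suppose Assumptions~\ref{as:dc} and~\ref{as:curv} hold and $\mathcal C$ is positive definite. Then $\mathbf F_p$ is invertible and every firm's strict second-order condition holds. If an intervention shifts the pricing conditions by $b$, its response $x=-\mathbf F_p^{-1}b$ lies in the ellipsoid $x^\top\mathcal Cx\le x^\top\mathbf Wb$. Consequently, for every vector $\ell$,
\[
\Big|\ell^\top x-\tfrac12\ell^\top\mathcal C^{-1}\mathbf Wb\Big|
\le\tfrac12\sqrt{(\ell^\top\mathcal C^{-1}\ell)\,(b^\top\mathbf W\mathcal C^{-1}\mathbf Wb)}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

A cost change has $b=-\Delta h$, and $\ell=\mathbf q$ gives the consumer loss. The test is only sufficient, and it can fail when diversion within portfolios is large.

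\begin{example}[Diversion in proportion to shares]\label{ex:logit}
Suppose $\kappa=1$ and the slopes at the observed prices are $q_{j,k}=\alpha q_j(q_k-\mathbf1\{j=k\})$ for some $\alpha>0$. Second derivatives need not be those of logit. If $\overline S$ is the largest firm share, then $\mathcal C$ is positive definite whenever
\[
4\overline S+(1-q_0)^2<1,
\]
for any number of products. Appendix~\ref{app:multi} gives the calculation.
\end{example}

\section{Applications}\label{sec:applications}

\subsection{Finite Cost Changes and Mergers}

A local derivative usually says little about a large policy change. The symmetric ceiling holds at every price, so it can be integrated. For $\kappa<2$, let
\[
\overline\rho_\kappa:=\frac1{\min\{2-\kappa,\ 1-(6-4\sqrt2)\kappa\}},
\qquad\text{so that}\quad\overline\rho_1=\frac{5+4\sqrt2}{7}.
\]

\begin{corollary}[Finite changes]\label{cor:finite}
In a symmetric market, suppose Assumptions~\ref{as:dc} and~\ref{as:curv} hold with $\kappa<2$ at every uniform price in an interval $I$. For each common cost, at most one uniform price in $I$ solves \eqref{eq:foc}. If $p,p'\in I$ solve it at costs $c<c'$, then $0<p'-p\le\overline\rho_\kappa(c'-c)$.
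\end{corollary}
\begin{proof}
The uniform price $p$ solves \eqref{eq:foc} exactly when cost equals $c(p)=p+q_j/\sum_{l\in\J_{f(j)}}q_{j,l}$. This function is continuously differentiable, with $c'(p)=\gamma\ge L_\kappa(D)$. Since $L_\kappa$ is concave, $L_\kappa(D)\ge\min\{L_\kappa(0),L_\kappa(1)\}=1/\overline\rho_\kappa>0$.
\end{proof}

Now consider mergers that turn one symmetric ownership structure into another. Let $e\ge0$ be the uniform cost reduction that would leave prices unchanged, as in Werden (1996). It depends only on premerger margins and diversion. The premerger price solves the postmerger pricing conditions at cost $c-e$. If the hypotheses of Corollary~\ref{cor:finite} hold between the old and new prices, the completed mergers raise the symmetric price by at most $\overline\rho_\kappa e$.

\subsection{Consumer Welfare under Arbitrary Ownership}

The first-order consumer loss from a response $x$ is $\mathbf q^\top x$. Let $\underline\gamma$ be the smallest of the lower bounds in Proposition~\ref{prop:weights}(i), and let $\overline L$ be the average of $L_\kappa(D_k)$ with weights $m_kq_k$.

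\begin{corollary}[Consumer burden]\label{cor:burden}
Under Assumptions~\ref{as:dc} and~\ref{as:curv}, let $x\ge0$ be a nonzero response to $h$. Put $t=\min_kx_k/m_k$ and $\vartheta=t\,\mathbf q^\top m/\mathbf q^\top x\in[0,1]$. Then
\[
\big[\vartheta\overline L+(1-\vartheta)\underline\gamma\big]\,\mathbf q^\top x\le\mathbf q^\top h.
\]
If $\underline\gamma>0$, then also $\mathbf q^\top x\le\mathbf q^\top h/\underline\gamma$, and every response to a nonzero cost increase raises at least one price.
\end{corollary}
\begin{proof}
Write $x=tm+y$ with $y\ge0$. In \eqref{eq:weights}, apply Proposition~\ref{prop:weights}(ii) to $tm$ and Proposition~\ref{prop:weights}(i) to $y$. The remaining claims follow from \eqref{eq:weights} and $\gamma_k\ge\underline\gamma>0$.
\end{proof}

The last claim excludes the form of Edgeworth's paradox in which a tax lowers every price. With log-concave demand, it applies to any ownership structure for which $D_k(1+D_k)<1$ for all $k$.

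\section{Conclusion}\label{sec:conclusion}

Discrete choice ties the mixed derivatives in different firms' pricing conditions together. Once curvature is bounded in every price direction, those ties limit equilibrium feedback in terms of shares, diversion ratios and margins. In symmetric markets the resulting ceiling is attained. In asymmetric markets the same data give sufficient conditions for regularity and bounded responses, and for convergence of feedback among single-product firms.

Several questions remain. I do not claim that $\sqrt3$ or the multiproduct test is best possible, or that the floor is attained at every combination of diversion and shares. With three or more firms, the extremal markets satisfy the curvature restriction at equilibrium but do not have a log-concave density, and requiring one may lower the ceiling. Lemma~\ref{lem:models} does not cover lognormal price coefficients, and income effects lie outside Assumption~\ref{as:dc}.

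\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adachi, T. and M. Fabinger (2022). Pass-through, welfare, and incidence under imperfect competition. \emph{Journal of Public Economics} 211, 104589.

Albrecht, B. C. and M. Whitmeyer (2026). Pass-through with price dispersion. arXiv:2601.17964.

Anderson, S. P., A. de Palma and B. Kreider (2001). Tax incidence in differentiated product oligopoly. \emph{Journal of Public Economics} 81, 173--192.

Armstrong, M. and J. Vickers (2023). Multiproduct cost pass-through: Edgeworth's paradox revisited. \emph{Journal of Political Economy} 131, 2645--2665.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. \emph{Studia Mathematica} 88, 69--84.

Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica} 6, 111--136.

Bulow, J. I. and P. Pfleiderer (1983). A note on the effect of cost changes on prices. \emph{Journal of Political Economy} 91, 182--185.

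Caplin, A. and B. Nalebuff (1991). Aggregation and imperfect competition: On the existence of equilibrium. \emph{Econometrica} 59, 25--59.

Chen, Y. and M. H. Riordan (2007). Price and variety in the spokes model. \emph{Economic Journal} 117, 897--921.

D\"umbgen, L., P. Kolesnyk and R. A. Wilke (2017). Bi-log-concave distribution functions. \emph{Journal of Statistical Planning and Inference} 184, 1--17.

Galeotti, A., B. Golub, S. Goyal, E. Talam\`as and O. Tamuz (2021). Taxes and market power: A principal components approach. arXiv:2112.08153.

Goldszmidt, A., L. Henry de Frahan, J. A. List, M. Mogstad, I. Muir and A. Torgovitsky (2026). Price elasticities in mixed logit demand models. arXiv:2612.38142.

Jaffe, S. and E. G. Weyl (2013). The first-order approach to merger analysis. \emph{American Economic Journal: Microeconomics} 5(4), 188--218.

Koh, P. S. (2026). Demand curvature and pass-through in multiproduct oligopoly. arXiv:2604.21423.

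McFadden, D. (1981). Econometric models of probabilistic choice. In C. Manski and D. McFadden (eds.), \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

Miravete, E. J., K. Seim and J. Thurk (2023). Pass-through and tax incidence in differentiated product markets. \emph{International Journal of Industrial Organization} 90.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Quint, D. (2014). Imperfect competition with complements and substitutes. \emph{Journal of Economic Theory} 152, 266--290.

Rhodes, A. and J. Zhou (2024). Personalized pricing and competition. \emph{American Economic Review} 114, 2141--2170.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica} 33, 520--534.

Werden, G. J. (1996). A robust test for consumer welfare enhancing mergers among sellers of differentiated products. \emph{Journal of Industrial Economics} 44, 409--413.

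Weyl, E. G. and M. Fabinger (2013). Pass-through as an economic tool: Principles of incidence under imperfect competition. \emph{Journal of Political Economy} 121, 528--583.

Zhou, J. (2017). Competitive bundling. \emph{Econometrica} 85, 145--172.
\endgroup

\part*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:models}}\label{app:models}

Pr\'ekopa (1973) shows that integrating a log-concave function over some of its arguments leaves a log-concave function. Borell (1975) shows that if a density $\varphi$ on $\mathbb R^J$ has $\varphi^{-1/(J+r)}$ convex, then its measure $P$ satisfies
\[
P\big((1-\lambda)A+\lambda B\big)^{-1/r}\le(1-\lambda)P(A)^{-1/r}+\lambda P(B)^{-1/r}
\]
for convex sets $A,B$ of positive measure and $\lambda\in[0,1]$. For each $j\ge0$, the set of pairs $(v,\mathbf p)$ at which alternative $j$ is optimal is convex. Part (i) follows, as in Caplin and Nalebuff (1991).

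For part (ii), let $s_j(u)$ be the nested logit probability at mean utilities $u$, with nesting parameter $\sigma$. The inclusive values $I_g=(1-\sigma)\log\sum_{k\in g}e^{u_k/(1-\sigma)}$ and $I=\log(1+\sum_ge^{I_g})$ are convex. For $j$ in nest $g$, we have $\log s_j=(u_j-\sigma I_g)/(1-\sigma)-I$, and $\log s_0=-I$. Every $s_j$ is therefore log-concave, and Pr\'ekopa's theorem settles the case of a common $\alpha$.

With random $\alpha$, the function $H(y,\alpha)=\int s_j(\bar u+X\beta-y)\varphi(\alpha,\beta)\,d\beta$ is log-concave on the half-space $\alpha>0$. On that half-space let $R(w)=\int_0^\infty H(tw)t^{r-1}dt$. Then $q_j(\mathbf p)=R(\mathbf p,1)$, and $R$ is positive, finite, and homogeneous of degree $-r$. Convexity of $R^{-1/r}$ is due to Ball (1988). I include the argument because $H$ is not even.

By homogeneity, it suffices to show that $R(w_0)=R(w_1)=1$ implies $R(w)\ge1$ for $w=(1-\lambda)w_0+\lambda w_1$. Let $t_i(\cdot)$ be the quantile function of the density $H(tw_i)t^{r-1}$, so that $H(t_iw_i)\,t_i^r\,(t_i'/t_i)=1$ on $(0,1)$. Put $1/\tau=(1-\lambda)/t_0+\lambda/t_1$ and $\theta=\lambda\tau/t_1$. Then $\tau w$, $\tau$ and $\tau'/\tau$ are the averages of $t_iw_i$, $t_i$ and $t_i'/t_i$, respectively, with weights $(1-\theta,\theta)$. Log-concavity and the arithmetic--geometric mean inequality give $H(\tau w)\,\tau^r\,(\tau'/\tau)\ge1$. Integrating over $(0,1)$ gives $R(w)\ge1$. \qed

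\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

By \eqref{eq:foc}, the $k$th entry of $\mathbf Gm^f$ is $-q_k$ for $k\in\J_f$. By definition it is $q_kE_{kf}$ otherwise. Multiply \eqref{eq:linear} by $m_j$, sum over $j\in\J_f$, and use symmetry of $\mathbf G$ and $\Q$:
\[
\sum_{k\in\J_f}q_kh_k=2\sum_{k\in\J_f}q_kx_k-\sum_{k\notin\J_f}q_kE_{kf}x_k-\Q(x,m^f,m^f).
\]
Summing over firms gives \eqref{eq:weights}.

\paragraph{Part (i).} Assumption~\ref{as:curv} bounds $(m^f)^\top\nabla^2q_k\,m^f/q_k$ by $\kappa$ if $f=f(k)$, and by $\kappa E_{kf}^2$ otherwise.

\paragraph{Part (ii).} We have
\begin{equation}\label{eq:profitavg}
\sum_km_kq_k\gamma_k=\sum_km_kq_k(2-D_k)-\sum_f\Q(m^f,m^f,m).
\end{equation}
Let $z_f=m^f+am^{-f}$. For $k\in\J_f$, $\nabla q_k^\top z_f=-q_k(1-aD_k)$. Lemma~\ref{lem:match} and Assumption~\ref{as:curv} give
\[
\sum_f\Q(m^f,m^f,m)\le\sum_f\sum_{k\in\J_f}m_k\,z_f^\top\nabla^2q_k\,z_f\le\kappa\sum_km_kq_k(1-aD_k)^2.
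\]

\paragraph{Part (iii).} Since $\sum_k\nabla^2q_k=-\nabla^2q_0$,
\begin{equation}\label{eq:salesavg}
\sum_kq_k\gamma_k=\sum_kq_k(2-D_k)+\sum_f(m^f)^\top\nabla^2q_0\,m^f.
\end{equation}
Apply Assumption~\ref{as:curv} to the outside option. \qed

\subsection{Proof of Proposition~\ref{prop:symmetric}}\label{app:symmetric}

\paragraph{Part (i).} The left inequality is Proposition~\ref{prop:weights}(ii). In direction $m^f$, firm $f$ loses sales $S$ and its rivals gain $SD$. Thus $q_0E_{0f}=S(1-D)$, and Proposition~\ref{prop:weights}(iii) gives the right inequality. Finally, $L_1(D)>L_1(1)=4\sqrt2-5=7/(5+4\sqrt2)$.

\paragraph{Part (ii).} Fix $j\in\J_f$ and define the positive semidefinite form $\langle v,w\rangle=-v^\top(\nabla^2\log q_j)w$. The derivatives of $\log q_j$ in directions $m^f$ and $m^{-f}$ are $-1$ and $D$. By symmetry, every product contributes equally to \eqref{eq:profitavg}, and to \eqref{eq:swap} with $x=m$. Those two relations therefore become
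\[
\gamma=1+\langle m^f,m\rangle,
\qquad
\langle m^{-f},m^{-f}\rangle-\langle m^f,m^{-f}\rangle\le D^2+D=\zeta.
\]
Put $u=\langle m,m\rangle$ and $y=\langle m,m^{-f}\rangle$. Then $1-\gamma=y-u$ and $2\langle m^{-f},m^{-f}\rangle\le\zeta+y$. Cauchy--Schwarz gives $y^2\le u(\zeta+y)/2$. Solving this quadratic inequality yields $1-\gamma\le\Phi(u,\zeta)$.

Symmetry also gives $m^\top\nabla^2q_j\,m=-m^\top\nabla^2q_0\,m/J$ and $\nabla q_0^\top m=Jq_j(1-D)$. Assumption~\ref{as:curv} for the outside option implies
\[
u=(1-D)^2+\frac{m^\top\nabla^2q_0\,m}{Jq_j}\le(1-D)^2\Big(1+\frac{Jq_j}{q_0}\Big)=\frac{(1-D)^2}{q_0}.
\]
The function $\Phi(\cdot,\zeta)$ is concave on $[0,\infty)$ and is maximized at $(3\sqrt2-4)\zeta$. Hence $\Phi(u,\zeta)\le\Phi(u^*,\zeta)$.

For the last inequality, let $\epsilon=\sqrt{q_0u^*}\le1-D$. Then $q_0\zeta\le(1-\epsilon)(2-\epsilon)$. Since $\Phi$ is homogeneous of degree one and increasing in its second argument,
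\[
q_0\Phi(u^*,\zeta)\le\Phi\big(\epsilon^2,(1-\epsilon)(2-\epsilon)\big)
=\frac{\epsilon(4-3\epsilon)-3\epsilon^2}{4}=\epsilon-\frac32\epsilon^2\le\frac16.
\]
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In each construction, valuations are $v=p^*\mathbf1+y$ for a large $p^*$, and the common cost $c$ is chosen so that $p^*\mathbf1$ solves \eqref{eq:foc}. With rivals at $p^*$, Appendix~\ref{app:models} shows that a firm's demand $q(p)$ is log-concave or has $q^{-1/r}$ convex for some $r\ge1$. In either case $1/q$ is convex. Its tangent at $p^*$ and the pricing condition give
\[
\frac1{q(p)}\ge\frac{p-c}{(p^*-c)\,q(p^*)}.
\]
Thus $p^*$ is a global best response. Below, $(s,t)$ denotes small deviations of the two duopoly prices from $p^*$, and $Z$ is the normalizing constant of the density.

\paragraph{Part (i): two firms.} Let $r=1/(\kappa-1)$ and $\psi(u)=(1+u/r)^{-r}$. If $\kappa=1$, set $r=\infty$ and $\psi(u)=e^{-u}$. Then $\psi(0)=1$, $\psi'(0)=-1$ and $\psi''(0)=\kappa$. Fix $b\in(0,r)$ and put $\lambda=\sqrt2\,(1-b/r)$. Give $y$ the density $\psi''(y_1+y_2)/Z$ on the convex wedge
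\[
\{y:\ y_1+y_2\ge\lambda\max(y_1,y_2)-b\}.
\]
On the wedge, $y_1+y_2\ge-2b/(2-\lambda)>-r$, so the density is bounded. It is integrable because the width of the wedge grows linearly. It is log-concave if $r=\infty$, and otherwise its power $-1/(2+r)$ is affine on the wedge. Lemma~\ref{lem:models}(i) gives Assumption~\ref{as:curv}.

For small $(s,t)$, product 1 is bought when $y_1\ge s$ and $\lambda y_1-b\le y_1+y_2\le2y_1-s+t$. Integrating and using $\psi(\lambda s-b)=\psi(-b)\psi(\sqrt2s)$ gives
\begin{equation}\label{eq:wedge}
Zq_1(s,t)=\frac{A}{\sqrt2}\,\psi(\sqrt2s)-\frac12\,\psi(s+t),\qquad A:=-\psi'(-b).
\end{equation}
As $b$ ranges over $(0,r)$, $A$ ranges over $(1,\infty)$. Assumption~\ref{as:dc} holds, and at $(0,0)$,
\[
D=\frac1{2A-1},\qquad
m_1=\frac{\sqrt2A-1}{2A-1}=\frac{1-aD}{\sqrt2},\qquad
q_{1,11}+q_{1,12}=2\kappa q_1.
\]
Every $D\in(0,1)$ therefore occurs. By \eqref{eq:profitavg}, $\gamma=2-D-2\kappa m_1^2=L_\kappa(D)$.

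\paragraph{Part (i): more firms.} As in the spokes model of Chen and Riordan (2007), divide consumers equally among all pairs of products. Each consumer chooses between her pair and the outside option, with the valuations just constructed. When its rivals charge a common price, a firm's demand is $2/n$ times its duopoly demand. Global optimality, $D$ and $\gamma$ are therefore unchanged, and Assumption~\ref{as:dc} holds.

It remains to check Assumption~\ref{as:curv}. For $q_1$, split any direction into one that treats all rivals equally and a zero-sum direction $w$ supported on the rivals. Symmetry makes the cross term in the Hessian vanish and gives $\nabla q_1^\top w=0$. The inequality for the first component is the duopoly inequality. For the second, $w^\top\nabla^2q_1\,w=q_{1,22}\,w^\top w\le0$ by \eqref{eq:wedge}.

For $q_0$, split any direction into a multiple of $\mathbf1$ and a zero-sum direction $w$. The cross term and $\nabla q_0^\top w$ again vanish, and along $\mathbf1$ the outside share equals its duopoly value. Finally, $w^\top\nabla^2q_0\,w=(q_{0,11}-q_{0,12})\,w^\top w\le0$, because \eqref{eq:wedge} makes $q_{0,11}$ a positive multiple of $1-\sqrt2A<0$ and makes $q_{0,12}$ positive.

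\paragraph{Part (ii).} Here $u^*=(1-D)^2/q_0<\zeta$. Let $\beta=(1+D)/(1-D)$, and choose $\theta\in(0,1)$ with $(1-\theta)^2/(1+\theta)=u^*/\zeta$. Writing $B=\beta(1-\theta)$, these choices give
\begin{equation}\label{eq:q0}
\frac1{q_0}=\frac{(1-\theta)^2\beta(\beta-1)}{2(1+\theta)}=1+\frac{(B+1+\theta)(B-2)}{2(1+\theta)}.
\end{equation}
Since $q_0<1$, we have $B>2$. For $b\ge0$, give $y$ the density $e^{-\phi_b}/Z$, where
\[
\phi_b(y)=y_1+y_2+\beta\max\{0,\ \theta y_1-y_2-b,\ \theta y_2-y_1-b\}
\]
is convex. On $\{y_1\ge y_2\}$, the function $\phi_0$ is linear between consecutive rays through $(1,1)$, $(1,\theta)$ and $(-1,-1)$. Its values at these points are $2$, $1+\theta$ and $B-2$, all positive. Hence $e^{-\phi_0}$ is integrable, and so is $e^{-\phi_b}\le e^{\beta b}e^{-\phi_0}$.

For $b>0$ and small $(s,t)$, integration gives
\[
Zq_1(s,t)=\frac{A}{1+\theta}\,e^{-(1+\theta)s}-\frac12\,e^{-s-t},\qquad A:=\frac{\beta e^b}{\beta-1}>1.
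\]
Assumption~\ref{as:dc} holds. At the uniform price $p^*+t$, diversion and the markup that solves \eqref{eq:foc} are
\[
D_b(t)=\frac1{2Ae^{(1-\theta)t}-1},\qquad m_b(t)=\frac{1-\theta D_b(t)}{1+\theta}.
\]
It follows that
\[
1-\gamma=m_b'(0)=\frac{\theta(1-\theta)}{1+\theta}\,D_b(0)\big(1+D_b(0)\big).
\]
Let $b\downarrow0$. Then $D_b(0)\to(\beta-1)/(\beta+1)=D$. By dominated convergence,
\[
2Zq_1\to\frac{B+1+\theta}{(\beta-1)(1+\theta)},
\qquad
\int_{y\le0}e^{-\phi_b}\to\frac2{(\beta-1)(B-2)}.
\]
By \eqref{eq:q0}, the outside share tends to $q_0$. Since $(1-\theta)^2+8(1+\theta)=(3+\theta)^2$, we have $\Phi(u^*,\zeta)=\zeta\theta(1-\theta)/(1+\theta)$, which is the limit of $1-\gamma$.

\paragraph{Part (iii).} Convolve the density $e^y\mathbf1\{y\le0\}$ with a smooth log-concave kernel of small compact support, and translate the result. This gives a smooth log-concave density $\varphi$, with distribution function $P$, such that $P(0)^n=q_0$ and $\varphi=P$ near zero and everywhere below it. Let the $y_j$ be independent with this density.

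The outside share $\prod_jP(p_j-p^*)$ is log-affine near $p^*\mathbf1$. It satisfies Assumption~\ref{as:curv} with equality for $\kappa=1$, so \eqref{eq:salesavg} gives equality on the right of \eqref{eq:range}. Log-concavity of $P$ implies $\varphi\le P$. Hence
\[
q_{1,2}=\int_0^\infty\varphi^2P^{n-2}\le\int_0^\infty\varphi P^{n-1}=q_1,\qquad q_{0,1}=q_0.
\]
Thus $D/(1-D)=(n-1)q_{1,2}/q_0\le(1-q_0)/q_0$, which gives $D\le1-q_0$. \qed

\subsection{Proof of Proposition~\ref{prop:cubic}}\label{app:cubic}

Let $\mathbf D$ have off-diagonal entries $D_{j\to k}$ and zero diagonal. Dividing \eqref{eq:linear} by $q_{j,j}=-q_j/m_j$ gives
\begin{equation}\label{eq:single}
(\mathbf Nx)_j=2x_j-(\mathbf Dx)_j-\frac1{\nu_j}\sum_kq_{j,jk}x_k.
\end{equation}
Take $x\ge0$ and put $y=\mathbf Dx$. The direction $z_j$ of Lemma~\ref{lem:match} has $\nabla q_j^\top z_j=-(q_j/m_j)(x_j-ay_j)$. That lemma and Assumption~\ref{as:curv} imply $\sum_{j,k}q_{j,jk}x_j^2x_k\le\kappa\sum_j\nu_jx_j(x_j-ay_j)^2$. Therefore
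\[
\sum_j\nu_jx_j^2(\mathbf Nx)_j\ge\sum_j\nu_j\big[(2-\kappa)x_j^3-(1-2a\kappa)x_j^2y_j-\kappa a^2x_jy_j^2\big].
\]
To bound $y$, note that $y_j/m_j=\sum_{k\ne j}E_{jk}\,x_k/m_k$ and $m_jq_jE_{jk}=m_kq_kE_{kj}$. Jensen's inequality gives
\[
\|y\|_3^3=\sum_jm_jq_j\Big(\frac{y_j}{m_j}\Big)^3
\le\overline D^2\sum_j\sum_{k\ne j}m_jq_jE_{jk}\Big(\frac{x_k}{m_k}\Big)^3
\le\overline D^3\|x\|_3^3.
\]
The restriction on $\kappa$ means that $1-2a\kappa\ge0$. H\"older's inequality now yields
\begin{equation}\label{eq:cubic}
\sum_j\nu_jx_j^2(\mathbf Nx)_j\ge L_\kappa(\overline D)\,\|x\|_3^3\qquad\text{for all }x\ge0.
\end{equation}
If $\mathbf Nx=h$, the left side is at most $\|x\|_3^2\|h\|_3$. This proves (i).

Under strategic complementarity, write $\mathbf N=\sigma I-\mathbf P$ with $\sigma>0$ and $\mathbf P\ge0$. By Perron--Frobenius, $\mathbf P$ has a nonnegative eigenvector for its spectral radius $\lambda$. Applying \eqref{eq:cubic} to it gives $\sigma-\lambda\ge L_\kappa(\overline D)>0$. Hence $\Psi=\sum_{k\ge0}\mathbf P^k/\sigma^{k+1}$ exists and is nonnegative. Since $|\Psi h|\le\Psi|h|$ entrywise, part (i) gives the norm bound.

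Finally, $\sum_kq_{j,jk}=\sum_kq_{k,jj}=-q_{0,jj}$. Equation \eqref{eq:single} and Assumption~\ref{as:curv} give
\[
(\mathbf N\mathbf1)_j=1+D_{j\to0}+\frac{q_{0,jj}}{\nu_j}\le1+D_{j\to0}+\kappa D_{j\to0}^2\frac{q_j}{q_0}.
\]
Bound the right side by its maximum over $j$ and multiply by $\Psi\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}\label{app:budget}

Fix $l\in\J_f$. For any $y$ that vanishes on $\J_f$, Cauchy--Schwarz and $\sum_{k\notin\J_f}q_{l,k}m_k=q_lD_l$ give
\begin{equation}\label{eq:cs}
\frac{(\nabla q_l^\top y)^2}{q_l}\le D_l\sum_{k\notin\J_f}\frac{q_{l,k}}{m_k}\,y_k^2.
\end{equation}
If also $y\ge0$, Assumption~\ref{as:dc} gives $y^\top\nabla^2q_l\,y\ge\sum_{k\notin\J_f}q_{l,kk}y_k^2$.

Write $x^{-f}=y_+-y_-$ in terms of its positive and negative parts. Since $\mathbf M_l$ is positive semidefinite,
\[
(x^{-f})^\top\mathbf M_l\,x^{-f}\le2y_+^\top\mathbf M_ly_++2y_-^\top\mathbf M_ly_-
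\le2\sum_{k\notin\J_f}\Big(\frac{\kappa D_lq_{l,k}}{m_k}-q_{l,kk}\Big)x_k^2.
\]
Sum over $l$. Because shares add to one, for each $k$,
\[
-\sum_{l\notin\J_{f(k)}}q_{l,kk}=\sum_{l\in\J_{f(k)}\cup\{0\}}q_{l,kk}
\le\kappa\sum_{l\in\J_{f(k)}\cup\{0\}}\frac{q_{l,k}^2}{q_l}-(\mathbf M_k)_{kk}.
\]
The definition of $d_k$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:feedback}}\label{app:feedback}

Substituting the definition of $\mathbf M_j$ into \eqref{eq:single} gives
\[
(\mathbf Nx)_j=(2-\kappa)x_j+(\kappa-1)(\mathbf Dx)_j+(\mathbf M_jx)_j/\nu_j.
\]
With single-product firms, $q_{l,k}/m_k=\nu_kD_{k\to l}$ for $l\ne k$, so $d_k\le\nu_k(1+\chi)$. Summing \eqref{eq:cs} over $l$ gives $\|\mathbf Dx\|_2^2\le\chi\|x\|_2^2$. This inequality and Lemma~\ref{lem:budget} extend to complex vectors by separating real and imaginary parts.

Take a complex $x$ with $\|x\|_2=1$. Put $U=\sum_j(\mathbf M_j)_{jj}|x_j|^2$ and $K=\kappa(1+\chi)$. Lemma~\ref{lem:budget} gives $0\le\sum_j(x^{-j})^*\mathbf M_jx^{-j}\le2(K-U)$. Positive semidefiniteness gives $|(\mathbf M_jx^{-j})_j|^2\le(\mathbf M_j)_{jj}\,(x^{-j})^*\mathbf M_jx^{-j}$. By Cauchy--Schwarz,
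\begin{align}
\sum_j\nu_jN_{jj}|x_j|^2&=2-\kappa+U,\label{eq:diag}\\
\sum_j\nu_j|x_j|\,\big|(\mathbf N^{\rm off}x)_j\big|&\le|\kappa-1|\sqrt\chi+\sqrt{2U(K-U)}.\label{eq:off}
\end{align}
The arithmetic--geometric mean inequality gives
\[
\sqrt{2U(K-U)}\le\frac{1+\sqrt3}{2}\,U+\frac{K-U}{1+\sqrt3}=U+\frac{K}{1+\sqrt3}.
\]
Thus \eqref{eq:diag} exceeds \eqref{eq:off} by at least $\delta$.

For real $x$, this implies $\sum_j\nu_jx_j(\mathbf Nx)_j\ge\delta\|x\|_2^2$. Invertibility and the norm bound follow. Taking $x=\Psi e_j$ gives $\nu_j\Psi_{jj}\ge\delta\|x\|_2^2$. The right side is positive and at least $\delta\nu_j\Psi_{jj}^2$, so $0<\Psi_{jj}\le1/\delta$.

Since $N_{jj}\ge2-\kappa>0$, the matrix $T$ is well defined. If $Tx=\lambda x$ with $\|x\|_2=1$, then $\lambda\mathbf N^{\rm diag}x=-\mathbf N^{\rm off}x$. The left side of \eqref{eq:off} therefore equals $|\lambda|(2-\kappa+U)$, and so $|\lambda|<1$.

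For $\kappa=1$, we have $\delta=(\sqrt3-\chi)/(1+\sqrt3)$ and
\[
|\lambda|^2\le\frac{2U(K-U)}{(1+U)^2}\le\frac{K^2}{2(1+K)}.
\]
The last step applies the arithmetic--geometric mean inequality to $(1+K)U$ and $K-U$, whose sum is $K(1+U)$. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

Let $\mathbf H=-[\mathbf G+\Delta+\kappa\Delta\diag(m_j/q_j)\mathbf G]$. Differentiating \eqref{eq:foc} and substituting the definition of $\mathbf M_l$ gives
\[
-x^\top\mathbf W\mathbf F_px=x^\top\mathbf W\mathbf Hx+\sum_f\sum_{l\in\J_f}W_{ll}m_l\,(x^f)^\top\mathbf M_l\,x.
\]
Completing the square shows that $(x^f)^\top\mathbf M_lx\ge-\frac14(x^{-f})^\top\mathbf M_lx^{-f}$. Since $0<W_{ll}m_l\le1$, Lemma~\ref{lem:budget} gives
\[
-x^\top\mathbf W\mathbf F_px\ge x^\top\mathcal Cx\qquad\text{for all }x.
\]
Thus $\mathbf F_p$ is invertible. Taking $x$ supported on $\J_f$ shows that firm $f$'s profit Hessian is negative definite. If $-\mathbf F_px=b$, the inequality becomes $x^\top\mathcal Cx\le x^\top\mathbf Wb$. With $\hat x=\frac12\mathcal C^{-1}\mathbf Wb$, this is $(x-\hat x)^\top\mathcal C(x-\hat x)\le\hat x^\top\mathcal C\hat x$. Cauchy--Schwarz gives the bound on $\ell^\top x$. \qed

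\paragraph{Calculation for Example~\ref{ex:logit}.} Choose price units so that $\alpha=1$, and let $S_f$ be firm $f$'s share. The pricing conditions give the common markup $1/(1-S_f)$ within the firm. Let $\bar x_f$ be the share-weighted mean of $x$ on $\J_f$, and let $V_f=\sum_{l\in\J_f}q_l(x_l-\bar x_f)^2$. For $l\in\J_f$, we have $(\mathbf Gx)_l=q_l(\mathbf q^\top x-x_l)$ and $(\Delta x)_l=q_l(S_f\bar x_f-x_l)$. Substitution gives
\[
x^\top\mathbf W\mathbf Hx=\sum_f\big[(1-2S_f)V_f+(1-S_f)^2S_f\bar x_f^2\big]\ge\sum_k(1-2S_{f(k)})\,q_kx_k^2.
\]
Also, $D_l=\sum_{g\ne f(l)}S_g/(1-S_g)\le(1-q_0)/(1-\overline S)$. For $k\in\J_f$,
\[
\frac{d_k}{q_k}=1-q_k(2-S_f-q_0)+(1-S_f)\sum_{l\notin\J_f}q_lD_l
\le1+(1-S_f)\frac{(1-q_0)^2}{1-\overline S}.
\]
Hence $\mathcal C$ is positive definite if $(1-4S_f)/(1-S_f)>(1-q_0)^2/(1-\overline S)$ for every $f$. The left side decreases in $S_f$, so $4\overline S+(1-q_0)^2<1$ suffices.

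\end{document}
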